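# Pay Now or Pay Later: Tight Page-Access Trade-offs for Single-Key Belief Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the belief databases of Gatterbauer, Balazinska, Khoussainova and Suciu, users inherit every belief that they have not contradicted. Storing the inherited beliefs can multiply the database size by $m^d$, for $m$ users and nesting depth $d$. Those authors leave open how much is gained by deriving the beliefs at query time instead. We settle this for *single-key queries*, whose subgoals all refer to the same key of one relation and whose users are given as parameters.

We assign to each such query an exponent $\rho$, computed from the suffixes and signs of its belief paths. Suppose that there are $n$ annotations and at least $n/k$ users, and that a query with $K$ answers may read $\tilde O(k)+O(K/B)$ pages of size $B$. Then the optimal storage overhead is $(n/k)^{\rho-1}$ and the optimal amortized update cost is $(n/k)^{\rho}$, up to polylogarithmic factors. We also determine both costs for fewer users. The lower bounds need no complexity assumption. They hold in the indexability model, for indexes of polynomial size, polylogarithmic $B\ge\log n$, and $k\le n^{1-\Omega(1)}$. Every rational number $\rho\ge1$ occurs.

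## 1. INTRODUCTION

People who curate a shared data set each comment on only a small part of it. A *belief database* [9] therefore treats silence as agreement. Under its *message board assumption*, a user accepts each recorded statement until she contradicts it. A single annotation can thus change what everybody believes, and what everybody believes about everybody else.

Somebody has to pay for these implicit beliefs. The representation in [9] is *eager*: it stores them all, at a *relative overhead* of $O(m^d)$ rows per annotation. Its authors identify this overhead as their main open problem, and suggest applying the default rule selectively or only during query evaluation [9, Sect. 6.3]. A *lazy* system of this kind is small and cheap to update, but it may inspect the whole database to return a short answer.

We determine how far this suggestion can be taken for single-key queries. The class contains the queries for content and the queries for conflicts of [9], with their users turned into parameters. We measure cost in the indexability model [10, 16], which charges for pages read and written and gives all computation away for free. The lower bounds therefore apply regardless of the internal schema and of the query translation.

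For content queries that must be answered quickly, the factor $m^d$ can be removed from the size, but it is the true cost of an update. For conflict queries that must be answered quickly, a polynomial storage overhead is unavoidable as well. Our contributions are these:

- We show by example that similar queries behave differently (Sect. 2), and we define the query class and the cost model (Sect. 3).
- We introduce the *suffix cover bound* of a query and state the trade-off that it governs (Sect. 4).
- We give a selective materialization that attains the bound (Sect. 5).
- We prove matching lower bounds on size and on amortized update cost (Sect. 6).
- We compute the bound for concrete queries and show which exponents occur (Sect. 7).

Earlier work is discussed in Sect. 8, and Sect. 9 concludes. The proofs are in the appendix.

## 2. MOTIVATING EXAMPLE

Consider the animal sightings of [9]. A curator has three prepared queries. She fills in users $x$ and $y$ and receives a list of sightings $t$.

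- *Content:* what does $x$ believe? The body is $\Box_x t^+$.
- *Conflict:* what does $x$ think that $y$ believes, while rejecting it herself? The body is $\Box_{x\cdot y}t^+,\ \Box_x t^-$.
- *Misjudgment:* what does $x$ think that $y$ believes, although $y$ rejects it? The body is $\Box_{x\cdot y}t^+,\ \Box_y t^-$.

The last two differ in one letter. Now take a sighting with $\theta$ annotations. A conflict needs no statement about the pair $(x,y)$. It is enough that $x$ rejects the sighting and $y$ accepts it, since the default supplies the rest. The annotations can thus single out about $\theta^2$ pairs.

A misjudgment never arises by default, because $x$ inherits the actual opinion of $y$. It needs an explicit statement at $x\cdot y$, so at most $\theta$ pairs qualify.

This counting turns out to give the right exponents, 2 and 1. In general we must find out how much of each belief path the signs force to be explicit.

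## 3. FORMAL SETUP

The query is fixed throughout, and $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n$.

### 3.1 Belief databases

We recall the model of [9] for one relation $R$. Its first attribute is a key with an infinite domain. There is a set $U$ of $m\le n$ users, identified with consecutive integers. A *belief path* is a word over $U$ with no two equal neighbors.

Two signed tuples *clash* if they are $t^+$ and $t^-$, or if they are distinct positive tuples with the same key. A *world* is a set of signed tuples, and it is consistent if no two of them clash. A consistent world entails $t^+$ if it contains $t^+$. It entails $t^-$ if it contains $t^-$, or a positive tuple other than $t$ with the same key. The signed tuples entailed by a consistent world never clash.

A database $D$ is a set of at most $n$ statements $\Box_w t^s$, such that each explicit world $D_w=\{t^s\mid \Box_wt^s\in D\}$ is consistent. The message board assumption [9, Def. 9 and App. B.3] gives the entailed worlds

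$$\bar D_\varepsilon=D_\varepsilon,\qquad \bar D_{u\cdot w}=D_{u\cdot w}\cup\{\tau\in\bar D_w\mid \tau\text{ clashes with nothing in }D_{u\cdot w}\}.\tag{1}$$

These worlds are consistent, and $\Box_wt^s$ holds if $\bar D_w$ entails $t^s$. We use (1) for all words over $U$, with $D_w=\emptyset$ if $w$ is not a belief path.

Different keys do not interact in (1). In particular, if $D_{u\cdot w}$ has no tuple with key $\kappa$, then $\bar D_{u\cdot w}$ and $\bar D_w$ agree on $\kappa$.

### 3.2 Queries

**Definition 1 (Single-key query).** *A single-key query has the form*

$$q(z,\bar y)\ :\!-\ \Box_{w_1}R^{s_1}(z,\bar y_1),\ \dots,\ \Box_{w_g}R^{s_g}(z,\bar y_g),\ \psi .$$

*The key variable $z$ occurs only where shown. The $\bar y_i$ consist of attribute variables and constants, and $\psi$ is a conjunction of comparisons among these. Some subgoal is positive, and every attribute variable occurs in a positive subgoal.*

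*Each $w_i$ is a word over user constants and* parameters, *with no two equal neighbors. Parameters occur only in paths. They form a set $X$ of size $v\ge1$.*

A *call* is a map $a:X\to U$ under which each $a(w_i)$ is a belief path. Its answer is that of $q$ with $a$ substituted. A world has at most one positive tuple per key, so each key contributes at most one answer row.

Statements deeper than the longest $w_i$ cannot affect $q$, and we assume that there are none.

### 3.3 Indexes

We use the indexability model [10], with updates counted as in [16].

**Definition 2 (Index).** *An index consists of pages. Each page* holds *at most $B$ keys and may carry any other information. The keys that a page holds change only when it is written. To report a row with key $\kappa$, a call must read a page that holds $\kappa$.*

*An update inserts or deletes one statement and preserves consistency. Its cost is the number of pages written. The* relative overhead *is $B/n$ times the number of pages.*

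*The index is* $(k,h)$-bounded *if, after every update sequence, each call with $K$ answer rows reads at most $k+K/h$ pages. Such an index may also hold $kB$ keys in a buffer that is read and written for free.*

A page holds $\kappa$ if it stores $\kappa$, a tuple with that key, or a surrogate for such a tuple, like the *tid* of [9].

### 3.4 Discussion

An index may read a key and then discard it. Lazy evaluation, anti-joins, update logs and partial materialization are therefore all within the model. Even finding the right pages is free, although our upper bound does not use this freedom.

The real restriction is that long answers must arrive at a rate of $h$ rows per page. A clustered B-tree has $h=\Theta(B)$. If a call may read one page per row, then the model gives no lower bound, and we claim none.

## 4. THE SUFFIX COVER BOUND

Let $P$ be the set of all suffixes of $w_1,\dots,w_g$, including $\varepsilon$, and let $\ell=|P|$. We write $\mathrm{var}(\cdot)$ for the parameters in a word or in a set of words.

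**Definition 3 (Profiles).** *A* profile *is a suffix-closed set $C\subseteq P$ that contains $\varepsilon$. The* anchor *of subgoal $i$ is the longest suffix of $w_i$ in $C$. The profile is* admissible *if some valuation of the attribute variables satisfies $\psi$ and makes no two subgoals with the same anchor clash.*

A profile records how deep the explicit statements about a key reach. Beyond its anchor a subgoal only inherits, so subgoals with the same anchor see the same world.

A profile that contains an admissible profile is admissible. Indeed, two subgoals that share an anchor in the larger profile share one in the smaller. We assume that $P$ is admissible, since otherwise $q$ never has an answer.

**Definition 4 (Suffix cover bound).** *For a profile $C$ and a real $\theta\ge1$, let*

$$F_C(\theta)=\max\Big\{\prod_{x\in \mathrm{var}(C)}u_x\ \Big|\ u_x\in[1,m],\ \prod_{x\in\mathrm{var}(e)}u_x\le\theta\ \text{ for all }e\in C\Big\}.$$

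*Put*

$$F(\theta)=\max_{C\text{ admissible}}F_C(\theta),\qquad G(\theta)=\max_{1\le\theta'\le\theta}\frac{F(\theta')}{\theta'}.$$

*The exponent $\rho$ of $q$ is the maximum, over admissible $C$, of the fractional edge cover number of the hypergraph on $\mathrm{var}(C)$ with edges $\mathrm{var}(e)$, $e\in C$.*

For the conflict query, $\{\varepsilon,x,y\}$ is admissible, and $\rho=2$. For the misjudgment query, only $\{\varepsilon,y,x\cdot y\}$ is admissible, and $\rho=1$.

**Lemma 5 (Basic properties).**

1. *$F$ and $G$ are nondecreasing. For $\lambda\ge1$ we have $F(\lambda\theta)\le\lambda^vF(\theta)$ and $G(\lambda\theta)\le\lambda^vG(\theta)$.*
2. *$\min(\theta,m^v)\le F(\theta)\le\theta^v$.*
3. *If $\theta\le m$, then $F(\theta)=\theta^\rho$ and $G(\theta)=\theta^{\rho-1}$.*
4. *For each $e\in C$, take a relation on $\mathrm{var}(e)$ with at most $\theta$ rows over $U$. Their join has at most $F_C(\theta)$ rows, and it can be computed in time $\tilde O(F_C(\theta)+\text{input size})$.*

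Our main result follows from the next two sections.

**Theorem 6 (Trade-off).** *Fix a single-key query and $\delta>0$. Let $2\ell\le m\le n$, $1\le k\le n^{1-\delta}$ and $\log n\le B\le\log^{O(1)}n$. Consider the indexes of polynomial size whose calls read $\tilde O(k)+O(K/B)$ pages. Among them:*

- *the optimal worst-case relative overhead is $\tilde\Theta(G(n/k))$;*
- *the optimal amortized update cost is $\tilde\Theta(F(n/k))$.*

*One index attains both.*

## 5. SELECTIVE MATERIALIZATION

Let $n_\kappa$ be the number of statements with key $\kappa$. Through the default rule, a key with one statement can belong to the answer of every call. So we cannot afford to list its calls, and we describe them by *boxes* instead. A box is a product of intervals of users, one for each parameter.

**Lemma 7 (Boxes).** *Let $n_\kappa\ge1$. The maps $a:X\to U$ for which $\kappa$ contributes an answer form a disjoint union of $O(F(n_\kappa))$ boxes. The answer row is constant on each box.*

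Call a key *heavy* if $n_\kappa>n/k$, and *light* otherwise. We evaluate the heavy keys lazily, and we store the boxes of the light keys in one clustered table.

**Theorem 8 (Upper bound).** *For every single-key query, $1\le k\le n$ and $B\ge4$, there is an index made of B-trees with $\tilde O(n\,G(n/k))$ rows. A call reads $\tilde O(k)+O(K/B)$ pages. An update reads and writes $\tilde O(F(n/k))$ pages in the worst case. With constant $B$, the same bounds hold for running time on a RAM.*

## 6. LOWER BOUND

**Theorem 9 (Lower bound).** *For every single-key query and every $c\ge1$ there is a constant $\gamma$ such that the following holds for all large $n$. Let $2\ell\le m\le n$ and $1\le h\le B$. Put $\Delta=Bn^{1/h}$, and let $1\le k\le n/\Delta^\gamma$. Then every $(k,h)$-bounded index has these properties:*

1. *On some database it uses at least $n\,G(n/k)/\Delta^\gamma$ pages.*
2. *If it never uses more than $n^c$ pages, then some update sequence, starting from the empty database, makes it write on average at least $F(n/k)/\Delta^\gamma$ pages per update.*

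This says more than Theorem 6 needs. If $B=n^{o(1)}$ and $h$ tends to infinity, however slowly, then the loss $\Delta^\gamma$ is only $n^{o(1)}$.

### 6.1 The hard databases

Fix $\theta\ge1$. Choose an admissible $C$ and numbers $u_x$ that attain $F(\theta)$, and put $u_x=1$ outside $\mathrm{var}(C)$.

Give each parameter $x$ a pool of $\lceil u_x/(2v)\rceil\le u_x$ users. Make the pools disjoint from each other and from the user constants of $q$. The pools and constants together take at most $m/2+\ell\le m$ users.

Let $Q$ be the set of maps that send each parameter into its pool. All of them are calls, and

$$|Q|\ge F(\theta)/(2v)^v.\tag{2}$$

For $a\in Q$ and a nonempty anchor $e$, we call the path $a(e)$ a *site* of $a$ and of $e$. We use three facts:

- Each anchor has at most $\theta$ sites.
- Distinct words of $P$ have no common instance under calls in $Q$, since each user determines the symbol that it replaces.
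- A call in $Q$ is determined by its sites. Every word of $C$ is a suffix of an anchor, and the pools outside $\mathrm{var}(C)$ are singletons.

Take $M$ keys. A *marking* declares each of them *good* or *bad* at each site. Let $S(a)$ be the set of keys that are good at all sites of $a$.

Let $\nu$ be a valuation that witnesses the admissibility of $C$. For a key $\kappa$, write $t_i=R(\kappa,\nu(\bar y_i))$. For each anchor $e$ we define two consistent worlds:

- $\mathit{Yes}_e^\kappa=\{t_i^{s_i}\mid\text{subgoal }i\text{ has anchor }e\}$.
- $\mathit{No}_e^\kappa=\{t_1^-,\dots,t_g^-\}$ if $e$ anchors a positive subgoal. Otherwise $\mathit{No}_e^\kappa=\{t_j^+\}$, for one subgoal $j$ with anchor $e$.

Let $e_0$ be a shortest anchor. For a subset $T$ of the $M$ keys, the database $D[T]$ states:

- $\mathit{No}_e^\kappa$ at each site of each anchor $e$ where $\kappa$ is bad;
- $\mathit{Yes}_e^\kappa$ at each site of each anchor $e\ne e_0$ where $\kappa$ is good;
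- $\mathit{Yes}_{e_0}^\kappa$ at the root $\varepsilon$, for each $\kappa\in T$.

This database is consistent and has at most $g(\ell+1)\theta M$ statements.

**Lemma 10 (Encoding).** *On $D[T]$, the keys in the answer of a call $a\in Q$ are exactly those in $S(a)\cap T$.*

### 6.2 Why updates are expensive

The subgoals anchored at $e_0$ receive their beliefs from the root by default. A constant number of root insertions therefore switches a key on for all the calls where it is good.

We choose the marking at random, so that no page can serve many calls. We then choose $T$ at random, so that no page written in advance holds many keys of $T$. Each call now needs fresh pages, which it can share with few other calls. Deleting $T$ and repeating makes the bound amortized.

## 7. CONSEQUENCES

Table 1 evaluates Definition 4. The *ring* is the conjunction of the misjudgment queries for $(x_1,x_2)$, $(x_2,x_3)$ and $(x_3,x_1)$, all on the same tuple. Its only admissible profile is $P$, whose maximal edges form a triangle. Without the negative subgoals, $\{\varepsilon,x_1,x_2,x_3\}$ becomes admissible.

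**Table 1: Optimal costs under the hypotheses of Theorem 6, up to polylogarithmic factors, with $\theta=n/k$. The last column is the value $n^{\rho/(\rho+1)}$ at which $k$ equals the update cost when $m=n$.**

| Query | $\rho$ | Overhead | Update cost | Balance |
|---|---|---|---|---|
| content, $\Box_{x_1\cdots x_d}t^+$ | 1 | 1 | $\min(\theta,m^d)$ | $n^{1/2}$ |
| misjudgment | 1 | 1 | $\min(\theta,m^2)$ | $n^{1/2}$ |
| ring | 3/2 | $\min(\sqrt\theta,m)$ | $\min(\theta^{3/2},m^3)$ | $n^{3/5}$ |
| conflict | 2 | $\min(\theta,m)$ | $\min(\theta,m)^2$ | $n^{2/3}$ |
| ring without negative subgoals | 3 | $\min(\theta,m)^2$ | $\min(\theta,m)^3$ | $n^{3/4}$ |

The first row shows how far the eager representation can be improved. Its overhead of $O(m^d)$ is unnecessary for content queries. But an insertion there touches up to $O(m^d)$ worlds, and in the setting of Theorem 6 this is optimal up to polylogarithmic factors for all $k\le n/m^d$.

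The fourth row shows that the conflict query of [9] needs overhead $\tilde\Theta(m)$ and update cost $\tilde\Theta(m^2)$ for $k\le n/m$, in the same setting.

**Proposition 11 (Exponents).** *The exponents of single-key queries are exactly the rational numbers $\rho\ge1$.*

## 8. RELATED WORK

*Indexability* was developed by Hellerstein et al. [10] for static workloads, including set queries. Yi [16] added updates and proved tight trade-offs for one-dimensional range queries, a problem that B-trees solve at logarithmic cost. Our trade-offs are polynomial in $n$.

The closest earlier result concerns static *set intersection*. Afshani and Nielsen [1] show that a pointer machine needs space $n^{2-o(1)}/k$ to report the intersection of two sets in time $k+O(K)$. Our size bound for two independent parameters is the page-model counterpart of theirs. The method of counting large answers with small common parts is taken from this line of work, which goes back to Chazelle [5]. We add the update bound and the exact bound for every query in the class. For dynamic intersections of two sets, Dietz et al. [7] give tight bounds in the arithmetic model, and Kopelowitz et al. [13] give bounds conditional on 3SUM.

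Our update rounds have the shape of Pătraşcu's *multiphase problem* [15]. Polynomial cell-probe bounds are known under restrictions on adaptivity [3]. Without such restrictions, Ko [12] recently proved an amortized bound of $\Omega((\log n/\log\log n)^2)$. Theorem 9 permits any adaptivity and reaches arbitrarily large exponents. In exchange it requires that answers be read from pages that hold them, so it implies no cell-probe bound.

For ordinary *queries with access patterns*, Deep and Koutris [6] derive static trade-offs from fractional edge covers. Kara et al. [11] obtain dynamic trade-offs by heavy/light partitioning, a technique that we also use. They prove optimality at exponent $1/2$ for a subclass, under the OMv conjecture. Our lower bounds are unconditional within their model, and they match along the trade-off curve for every $\rho$.

For *queries with negation*, Capelli et al. [4] and Frisk and Koutris [8] use widths that maximize a cover number over subsets of the negated atoms. The maximum over profiles is in the same spirit. Inheritance restricts it to suffix-closed sets, and the signs restrict it to admissible ones. Our product-shaped pools follow the tight instances of Atserias, Grohe and Marx [2].

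## 9. CONCLUSIONS

For single-key queries in the indexability model, the suffix cover bound determines the price of the message board assumption, both in space and in updates. Evaluating the most heavily annotated keys lazily, and materializing the others as boxes, is optimal up to polylogarithmic factors in the range of Theorem 6.

We have not treated queries that join different keys or that return users, such as the third query type of [9]. We also do not know whether the update bound holds on a RAM.

## REFERENCES

[1] P. Afshani and J. S. Nielsen. Data structure lower bounds for document indexing problems. ICALP, 2016.

[2] A. Atserias, M. Grohe, and D. Marx. Size bounds and query plans for relational joins. SIAM J. Comput., 2013.

[3] J. Brody and K. G. Larsen. Adapt or die: Polynomial lower bounds for non-adaptive dynamic data structures. arXiv:1208.2846.

[4] F. Capelli et al. Direct access for conjunctive queries with negations. arXiv:2310.15800.

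[5] B. Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. J. ACM, 1990.

[6] S. Deep and P. Koutris. Compressed representations of conjunctive query results. PODS, 2018.

[7] P. Dietz, K. Mehlhorn, R. Raman, and C. Uhrig. Lower bounds for set intersection queries. Report MPI-I-92-127, 1992.

[8] S. Frisk and P. Koutris. Conjunctive queries with negation: Beyond signed-acyclicity. arXiv:2610.03982.

[9] W. Gatterbauer, M. Balazinska, N. Khoussainova, and D. Suciu. Believe it or not: Adding belief annotations to databases. PVLDB, 2009. arXiv:0912.5241.

[10] J. M. Hellerstein, E. Koutsoupias, D. P. Miranker, C. H. Papadimitriou, and V. Samoladas. On a model of indexability and its bounds for range queries. J. ACM, 2002.

[11] A. Kara, M. Nikolic, D. Olteanu, and H. Zhang. Conjunctive queries with free access patterns under updates. arXiv:2206.09032.

[12] Y. K. Ko. Amortized cell-probe lower bounds for dynamic Boolean problems. arXiv:2611.11508.

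[13] T. Kopelowitz, S. Pettie, and E. Porat. Dynamic set intersection. arXiv:1407.6755.

[14] H. Q. Ngo, E. Porat, C. Ré, and A. Rudra. Worst-case optimal join algorithms. J. ACM, 2018.

[15] M. Pătraşcu. Towards polynomial lower bounds for dynamic problems. STOC, 2010.

[16] K. Yi. Dynamic indexability and the optimality of B-trees. J. ACM, 2012.

# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $n$, $m$ | bound on the number of statements; number of users |
| $g$, $v$, $\ell$ | numbers of subgoals, parameters and path suffixes |
| $P$, $C$ | set of all path suffixes; a profile |
| $F$, $G$, $\rho$ | suffix cover bound; its overhead form; its exponent |
| $B$, $K$ | page size; answer size |
| $k$, $h$ | a call reads at most $k+K/h$ pages |

## B. PROOFS

### B.1 Proof of Lemma 5

(1) Monotonicity is immediate. Given numbers $u_x$ that are feasible for $\lambda\theta$, put $u'_x=\max(1,u_x/\lambda)$. In each constraint, either all factors become 1, or one factor is divided by $\lambda$ and none grows. So the $u'_x$ are feasible for $\theta$, and the objective drops by at most $\lambda^v$.

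For $G$, let $\theta'\le\lambda\theta$ and $\theta''=\max(1,\theta'/\lambda)$. Then $\theta''\le\min(\theta,\theta')$, and so $F(\theta')/\theta'\le\lambda^vF(\theta'')/\theta''\le\lambda^vG(\theta)$.

(2) For the lower bound, take $C=P$ and all $u_x=\min(\theta^{1/v},m)$. For the upper bound, the constraints imply $u_x\le\theta$.

(3) If $\theta\le m$, the conditions $u_x\le m$ are redundant. The case $\theta=1$ is trivial. Otherwise, taking logarithms to base $\theta$ gives the linear program dual to fractional edge cover, so $F(\theta)=\theta^\rho$. Since $\mathrm{var}(P)\neq\emptyset$, we have $\rho\ge1$, and so $G(\theta)=\theta^{\rho-1}$.

(4) We use the following theorem [2, 14]. Give the relations $A_j$ of a join weights $\lambda_j\ge0$, such that the relations containing any one variable have total weight at least 1. Then the join has at most $\prod_j|A_j|^{\lambda_j}$ rows. Up to logarithmic factors, it can be computed in time linear in this bound plus the input size.

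Add for each variable the unary relation of the at most $m$ users that occur in the input. This does not change the join. The least resulting bound, with the sizes replaced by $\theta$ and $m$, equals $F_C(\theta)$ by linear programming duality. ∎

### B.2 Proof of Lemma 7

For nonempty $e\in P$, let $A_e$ be the set of maps $b:\mathrm{var}(e)\to U$ such that $b(e)$ is a suffix of the path of a statement with key $\kappa$. Each statement contributes at most one map. By Lemma 5(2),

$$|A_e|\le\min(n_\kappa,m^v)\le F(n_\kappa).\tag{3}$$

Let $A_\varepsilon$ contain just the empty map. Say that $a$ *matches* $e$ if its restriction to $\mathrm{var}(e)$ lies in $A_e$. For a profile $C$, let $J(C)$ be the join of the $A_e$ with $e\in C$. By Lemma 5(4), $|J(C)|\le F(n_\kappa)$ whenever $C$ is admissible.

*Cells.* The words matched by $a$ form a profile $C(a)$. Partition the maps $a$ into *cells* $(C,b)$, where $C=C(a)$ and $b\in J(C)$ is the restriction of $a$ to $\mathrm{var}(C)$.

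Let $e$ be the anchor of subgoal $i$ in $C$. No longer suffix of $a(w_i)$ carries a statement with key $\kappa$. By (1), the worlds at $a(w_i)$ and at $b(e)$ agree on $\kappa$. Hence the contribution of $\kappa$ is constant on a cell.

If $\kappa$ contributes an answer, then subgoals with the same anchor are entailed by one consistent world. They do not clash, so $C$ is admissible. It remains to split the cells of one admissible $C$ into few boxes.

*Shape of a cell.* A *frontier word* is a word $f=\xi\cdot e\in P\setminus C$, where $\xi$ is one symbol and $e\in C$. Every word of $P\setminus C$ has a frontier word as a suffix. So the cell $(C,b)$ consists of the extensions of $b$ that match no frontier word.

Call $f$ *open* if $\xi$ is a parameter outside $\mathrm{var}(C)$. If $f$ is not open, then $b$ alone decides whether it is matched. If $f$ is open, let $N_f(b)$ be the set of values of $\xi$ that make it matched. Thus the cell is either empty or equal to

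$$\{b\}\times\prod_{x\notin\mathrm{var}(C)}\Big(U\setminus\bigcup_{f\text{ open, starting with }x}N_f(b)\Big).$$

*Counting.* Removing $j$ users from $U$ leaves at most $j+1$ intervals. The cell is therefore a disjoint union of at most

$$\prod_{x\notin\mathrm{var}(C)}\Big(1+\sum_{f\text{ open, starting with }x}|N_f(b)|\Big)=\sum_\Phi\ \prod_{f\in\Phi}|N_f(b)|\tag{4}$$

boxes. Here $\Phi$ ranges over the sets of open words with distinct first symbols. For each such $\Phi$,

$$\sum_{b\in J(C)}\ \prod_{f\in\Phi}|N_f(b)|=|J(C\cup\Phi)|.$$

The set $C\cup\Phi$ is a profile containing $C$, so it is admissible, and the right side is at most $F(n_\kappa)$. There are only constantly many pairs $(C,\Phi)$. ∎

### B.3 Proof of Theorem 8

We keep the following in B-trees: the statements, ordered by key, path, sign and tuple; the counts $n_\kappa$; the heavy keys; and the relations $A_e$ of each key, with reference counts. These take $O(n)$ rows, and an update changes $O(1)$ of them.

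*Evaluating one key.* Given $\kappa$ and $a$, we follow (1) through the suffixes of $a(w_i)$, shortest first. The current positive tuple is replaced by an explicit positive tuple, and it is dropped if it is explicitly negated. This finds the positive tuple with key $\kappa$ in each world, and so the only candidate valuation.

For a given tuple $t$, the statement $t^-$ becomes present at an explicit $t^-$ and absent at an explicit $t^+$. Together with the positive tuples, this decides the negative subgoals. So $O(1)$ lookups give the contribution of $\kappa$.

*Computing the boxes.* By (3) and Lemma 5(4), the joins $J(C)$ for admissible $C$ take time $\tilde O(F(n_\kappa))$. After sorting the $A_f$, we list the sets $N_f(b)$ and the boxes of a cell in time proportional to (4), up to logarithmic factors. Evaluating one member of each nonempty cell gives its answer row, if it has one. The total time is $\tilde O(F(n_\kappa))$.

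*The table.* As in a segment tree, every interval of users is a disjoint union of $O(\log m)$ dyadic intervals, and every user lies in $O(\log m)$ dyadic intervals. Split each box of each light key into $\tilde O(1)$ dyadic boxes. Store the pairs (dyadic box, answer row) in a B-tree clustered by box. The number of rows is

$$\tilde O\Big(\sum_{\kappa\text{ light}}F(n_\kappa)\Big)\le\tilde O\Big(\sum_\kappa n_\kappa\,G(n/k)\Big)\le\tilde O(n\,G(n/k)).$$

*Calls.* Evaluate the fewer than $k$ heavy keys one by one. Then scan the rows of the $\tilde O(1)$ dyadic boxes that contain $a$. These rows are exactly the answers with light keys, each occurring once. The cost is $\tilde O(k)+O(K/B)$.

*Updates.* If the affected key is light before the update, recompute its rows and delete them. Apply the update. If the key is light afterwards, compute its rows and insert them. No other key is affected, so the cost is $\tilde O(F(n/k))$. ∎

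### B.4 Proof of Lemma 10

Let subgoal $i$ have anchor $e$. The suffixes of $a(w_i)$ longer than $a(e)$ are instances of words outside $C$, so they carry no statement. The subgoal is thus evaluated in the world at $a(e)$.

Only the $M$ chosen keys can occur in an answer. Fix one of them, $\kappa$. For each anchor $e$, the part of the world at $a(e)$ with key $\kappa$ falls under one of three cases:

- (i) If $e\ne\varepsilon$ and $\kappa$ is bad at $a(e)$, it contains $\mathit{No}_e^\kappa$.
- (ii) If (i) does not apply, $e=e_0$ and $\kappa\notin T$, it is empty.
- (iii) Otherwise it contains $\mathit{Yes}_e^\kappa$.

For $e=e_0$ this uses the minimality of $e_0$: no nonempty proper suffix of $a(e_0)$ carries a statement. So outside case (i), the world agrees with the root on $\kappa$.

Now $\kappa\in S(a)\cap T$ if and only if every anchor is in case (iii). If so, $\nu$ satisfies the query.

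Conversely, suppose that a valuation $\nu'$ satisfies the query with key $\kappa$. Case (ii) is impossible, since that world entails nothing about $\kappa$.

Let $e$ anchor a positive subgoal. In case (i), all tuples with key $\kappa$ that occur in the database are negated, so this subgoal fails. Hence $e$ is in case (iii), and its unique positive tuple is the one given by $\nu$. Every attribute variable occurs in a positive subgoal, so $\nu'=\nu$.

Finally, let $e$ anchor only negative subgoals. In case (i) its world contains $t_j^+$ and cannot entail $t_j^-$. So $e$ is in case (iii) too. ∎

### B.5 Proof of Theorem 9

We may assume $c\ge v$. By Lemma 5(2), $n\,G(n/k)\le n^v$. So for both parts we may assume that the index never uses more than $n^c$ pages.

Note that $\Delta\ge h\exp((\ln n)/h)\ge\ln n$. Thus every constant is at most $\Delta$ for large $n$. Exponents written $O(1)$ below depend only on $q$ and $c$.

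**(1) Parameters.** Fix $\theta_0\in[1,n/k]$ and put

$$p=\Delta^{-(2c+4)},\qquad L=p^{-(\ell+2)},\qquad\theta=\max(1,\theta_0/L^2),\qquad M=\lfloor n/(L\theta)\rfloor .$$

We take $\gamma$ large enough that $\Delta^\gamma\ge L^2$. Then $n/k\ge L^2$, and so $\theta\le n/(kL^2)$. Also $\theta\le\theta_0\le L^2\theta$. With Lemma 5(1), this gives

$$M\ge \frac{kL}2,\qquad M\ge\frac n{2L\theta_0},\qquad F(\theta)\ge \frac{F(\theta_0)}{L^{2v}}.\tag{5}$$

Use the construction of Sect. 6.1 with these $\theta$ and $M$. Each $D[T]$ has at most $g(\ell+1)n/L\le n$ statements, and $|Q|\le n^v$.

Put $K_0=Mp^{\ell+1}/4$. By (5), $K_0\ge k/(8p)\ge k\Delta^2$, and hence

$$K_0\ge6kB\qquad\text{and}\qquad K_0\ge\ln^2n.\tag{6}$$

We use two probability estimates. The first is the Chernoff bound: a sum of independent indicators with mean $\mu$ is below $\mu/2$ with probability at most $\exp(-\mu/8)$.

For the second, pick keys independently with probability $p$. From a fixed set of at most $B$ keys, more than $h/2$ are picked with probability at most

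$$(Bp)^{\lfloor h/2\rfloor+1}\le\big(n^{-(2c+4)/h}\big)^{h/2}=n^{-(c+2)}.\tag{7}$$

**(2) The marking.** We claim that some marking has both of these properties:

- (a) $|S(a)|\ge Mp^\ell/2$ for all $a\in Q$.
- (b) For every set $Z$ of at most $B$ keys, at most $B^\ell$ calls $a\in Q$ have $|Z\cap S(a)|>h/2$.

Make each key good at each site independently with probability $p$. A call has at most $\ell$ sites, so the keys lie in $S(a)$ independently, each with probability at least $p^\ell$. By the Chernoff bound and (6), property (a) fails with probability at most $n^v\exp(-K_0/2)=o(1)$.

For (b), it suffices to consider nonempty subsets $Z$ of the $M$ keys. Say that a site *favors* $Z$ if more than $h/2$ keys of $Z$ are good there. By (7) and independence, $B$ given sites all favor a given $Z$ with probability at most $n^{-3B}$.

There are at most $\ell M^B\theta^B\le\ell n^{2B}$ ways to choose $Z$, an anchor, and $B$ of its sites. So with probability at least $1-\ell/n$, every $Z$ is favored by fewer than $B$ sites of each anchor.

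If $|Z\cap S(a)|>h/2$, then every site of $a$ favors $Z$. Since a call is determined by its sites, (b) follows. Fix a marking with both properties.

**(3) One round.** Consider any state in which the index represents $D[\emptyset]$, and call its pages *old*. Put each of the $M$ keys into $T$ independently with probability $p$.

By (7), the probability that some old page holds more than $h/2$ keys of $T$ is at most $n^{-2}$. By (a), each $|S(a)\cap T|$ has mean at least $2K_0$. So the probability that one of them is below $K_0$ is at most $n^v\exp(-K_0/4)=o(1)$.

Fix a set $T$ for which neither event occurs. Insert the at most $gM$ root statements that turn $D[\emptyset]$ into $D[T]$.

Consider a call $a\in Q$ on the resulting state. By Lemma 10, it has $K=|S(a)\cap T|\ge K_0$ answers. Call a page *rich* for $a$ if it holds more than $h/2$ keys of this answer. The buffer and the non-rich pages read by the call supply at most

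$$kB+\frac h2\Big(k+\frac Kh\Big)\le\frac32kB+\frac K2\le\frac34K$$

of these keys, by (6). So at least $K_0/(4B)$ pages are rich for $a$.

A rich page holds more than $h/2$ keys of $T$, so it was written during the insertions. By (b), it is rich for at most $B^\ell$ calls. Let $W$ be the number of pages of the present state that were written during the insertions. Counting pairs of a call and a rich page, and using (2) and (5), we get

$$W\ \ge\ \frac{|Q|\,K_0}{4B^{\ell+1}}\ \ge\ \frac{F(\theta_0)}{(2v)^vL^{2v}}\cdot\frac{Mp^{\ell+1}}{16B^{\ell+1}}\ \ge\ \frac{M\,F(\theta_0)}{\Delta^{O(1)}}.\tag{8}$$

**(4) Size.** Choose $\theta_0$ with $F(\theta_0)/\theta_0=G(n/k)$. By (5) and (8), the index has at least $n\,G(n/k)/\Delta^{O(1)}$ pages.

**(5) Updates.** Choose $\theta_0=n/k$. Build $D[\emptyset]$ with at most $n$ insertions. Then run $n$ rounds. Each round chooses $T$ for the current state as in step (3), inserts its root statements, and deletes them again.

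The sequence has at most $n+2gMn\le3gMn$ updates, and (8) applies to every round. The average cost is thus at least $F(n/k)/\Delta^{O(1)}$.

Taking $\gamma$ at least as large as the exponents in steps (4) and (5) completes the proof. ∎

### B.6 Proof of Theorem 6

Theorem 8 gives both upper bounds with one index of polynomial size.

Conversely, an index as in the statement is $(k',h)$-bounded for some $k'$ with $k\le k'=\tilde O(k)$ and some $h=\Theta(B)$ with $h\le B$. Since $B\ge\log n$, we have $n^{1/h}=O(1)$, so $\Delta$ is polylogarithmic. Since $k\le n^{1-\delta}$, we have $k'\le n/\Delta^\gamma$ for large $n$.

So Theorem 9 applies with $k'$. By Lemma 5(1), replacing $n/k'$ by $n/k$ changes $F$ and $G$ only by polylogarithmic factors. ∎

### B.7 Proof of Proposition 11

An exponent is the fractional edge cover number of a hypergraph with at least one vertex. It is therefore rational and at least 1.

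Conversely, write the given number as $\alpha/\beta$ with integers $\alpha\ge\beta\ge2$. Take parameters $x_0,\dots,x_{\alpha-1}$, with indices modulo $\alpha$. For each $i$, let $w_i=x_ix_{i+1}\cdots x_{i+\beta-1}$, and let $w_i'$ be $w_i$ without its first symbol. The query has the subgoals $\Box_{w_i}R^+(z,\bar y)$ and $\Box_{w_i'}R^-(z,\bar y)$ for all $i$.

Positive and negative paths have different lengths, so $P$ is admissible. A profile that omits $w_i$ gives the same anchor to the clashing subgoals at $w_i$ and $w_i'$. Hence $P$ is the only admissible profile.

Weight $1/\beta$ on each $w_i$ is a fractional edge cover of value $\alpha/\beta$. No cover is smaller, since there are $\alpha$ vertices and each edge contains at most $\beta$ of them. ∎
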